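\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\def\bmin{\beta_{\mathrm{min}}}
\def\bmax{\beta_{\mathrm{max}}}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Fb{\bar F}
\newcommand{\av}[1]{\langle #1\rangle}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}

\title{Best policy control in low-prevalence epidemics\\ with increasing-hazard generation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a low-prevalence epidemic in several regions joined by travel. Each region schedules its reproduction number in advance, within a common range, up to a time $T$ when restrictions end. The total amount of activity is fixed. We assume that the regions have the same history of per capita incidence, and that the generation time has increasing hazard rate, as it does whenever its density is log-concave.

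Our main result concerns the branching process with Poisson transmissions and arbitrary individual variation in total infectiousness. Suppose that incidence has been steady or falling and that the current reproduction number is not below the feasible range. Then a single lockdown, at full strength, starting immediately and simultaneous in all regions, is {\em exactly optimal}. It maximizes the probability of elimination, and it minimizes the number of future infections in the Laplace transform order. This holds for every budget, horizon and travel network. In the deterministic model, started from the decline produced by a long lockdown, the same policy minimizes prevalence at a vaccine deadline.

The proofs rest on a rearrangement inequality for renewal equations. The inequality also shows that a stationary renewal process with increasing hazard rate has a less variable number of points in an interval, in the convex order, than in any other bounded set of the same measure.
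\end{abstract}

\section{Introduction}

Suppose that a society with few infections is prepared to give up a fixed amount of activity. It can impose mild restrictions for a long time or severe ones for a short time. It can split them into pulses, or rotate them among regions. Which schedule does the most good?

Sheffield \cite{She20}, following \cite{S20}, solved a version of this problem for the linearized SEIR model in one population. The best policies there alternate between the two extreme activity levels. The solution depends on reducing SEIR to a one-dimensional equation, and it leaves three questions.

The first concerns {\em generation times}. As \cite{She20} points out, a more concentrated generation time than that of SEIR calls for a different method. The second concerns {\em coordination}. An identity in \cite{She20} suggests that subpopulations should act together, but the optimal policy is not determined. The third concerns {\em randomness}. At low prevalence superspreading matters and the disease may die out, and neither effect is visible in an ODE. The discussion in \cite{She20} recalls the popular belief that a few weeks of universal distancing would end an epidemic. One would like to know whether this is in fact the most effective way to try.

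In this paper we treat the three questions together, assuming that the generation time has increasing hazard rate and that the regions share one history. Theorem~\ref{thm:main} concerns a standard branching model with superspreading, in which incidence has been steady or falling and the current reproduction number is at least its lockdown value. It says that no schedule with the same total activity has a better chance of eliminating the disease than one immediate, simultaneous lockdown at full strength. The comparison is exact at every budget, and the best schedule does not depend on the generation time, the amount of superspreading or the travel rates. Theorems~\ref{thm:deadline} and~\ref{thm:delay} show, under hypotheses stated there, that the same schedule also solves two deterministic problems. The first is a version of the vaccine deadline problem of \cite{She20}.

Apart from \cite{She20}, the closest results we know are those of Feng, Iyer and Li \cite{FIL21} and Britton and Leskel\"a \cite{BL22}. They prove that a single lockdown minimizes the final size of a deterministic SIR epidemic in one population, and \cite{BL22} lists latency and population structure among the extensions worth studying. Their problem is driven by the depletion of susceptibles, which is absent here, so neither set of results contains the other. Periodic closures that exploit latency are studied in \cite{K20,HBS20}, and pulsed vaccination as a way to hasten extinction in \cite{KDM10}. For general branching epidemics, Ball et al.\ \cite{BGMS14} compare interventions of which one is stronger than the other at all times. Distinct policies with equal budgets are never ordered in this way.

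\section{Methods}

\subsection{Setup and motivation: a renewal model with travel and superspreading}

Let $f$ be the density of the {\em generation time}, a positive random variable $X$ with finite mean $m$. Write $\Fb(a)=\P(X>a)$ for $a\in\mathbb R$. We say that $f$ has {\em increasing hazard} if $f/\Fb$ is non-decreasing on $\{a>0:\Fb(a)>0\}$. Every log-concave density has this property \cite{BP75}. Examples are sums of independent exponential stages, and gamma and Weibull laws with shape at least one, with or without a fixed delay.

Let $V$ be a finite set of regions with population shares $\pi_x>0$, and write $\av{\phi}=\sum_x\pi_x\phi_x$. Travel is described by any Markov generator $Q$ on $V$ with $\pi Q=0$. It need not be reversible or irreducible. Put $P_a=e^{aQ}$ and $P^\dagger_a(x,y)=\pi_yP_a(y,x)/\pi_x$.

Fix $T>0$ and $0\le\bmin<\bmax$. A {\em policy} is a measurable function $\beta:[0,T]\times V\to[\bmin,\bmax]$. The value $\beta_x(t)$ is the reproduction number in region $x$ at time $t$, and we set $\beta=\bmax$ after time $T$. As in \cite{She20}, transmission is proportional to activity, and the {\em total activity} is
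\[
A=\int_0^T\av{\beta(t)}\,dt=\bmax T-(\bmax-\bmin)\tau .
\]
This equation defines $\tau\in[0,T]$, the activity given up, measured in days of full lockdown. To each policy $\beta$ we associate the {\em immediate lockdown} with the same total activity:
\[
\beta^*_x(t)=\begin{cases}\bmin,&0\le t\le\tau,\\ \bmax,&t>\tau,\end{cases}\qquad\text{for all }x\in V.
\]

The {\em history} is a function $j(t)\ge0$, defined for $t<0$ and bounded on bounded sets. It gives the incidence per unit of population share, and it is the same in all regions. We assume throughout that
\[
i_0:=\int_0^\infty f(a)j(-a)\,da<\infty,\qquad \int_0^\infty\Fb(a)j(-a)\,da<\infty .
\]

In the {\em stochastic model}, the infections before time $0$ form a Poisson process on $(-\infty,0)\times V$ with intensity $\pi_xj(t)$. Every infected person has an independent infectiousness $\nu\ge0$, drawn from an arbitrary law with mean one. Given $\nu$, a person infected at time $s$ in region $x$ causes infections at times $t>\max(s,0)$ and in regions $y$ according to a Poisson process with intensity
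\[
\nu\,f(t-s)\,P_{t-s}(x,y)\,\beta_y(t).
\]
Different people do this independently. This is a time-varying Crump--Mode--Jagers process (see \cite{P21}), with the description of superspreading used in \cite{LSKG05}. Let $N\le\infty$ be the number of infections after time $0$. We call the event $N<\infty$ {\em elimination}.

The {\em deterministic model} describes the expected incidence $\pi_xJ_x(t)$. It is the renewal equation \cite{Fra07}, with $J=j$ for $t<0$ and
\begin{equation}\label{eq:renewal}
J_x(t)=\beta_x(t)I_x(t),\qquad I(t)=\int_0^\infty f(a)P_a^\dagger J(t-a)\,da\qquad(t\ge0).
\end{equation}
We define {\em prevalence} as the total infectiousness not yet spent:
\begin{equation}\label{eq:Z}
Z(t)=\int_0^\infty\Fb(a)\av{J(t-a)}\,da,\qquad\text{so that}\qquad \dot Z=\av{J-I}.
\end{equation}
The one-population model of \cite{She20} is the case in which $X$ is a sum of two exponentials with rates $1$ and $\gamma$. The control used there is $\gamma$ times ours, and $Z$ is the sum of the exposed and infectious compartments.

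\subsection{Problem statements}

\begin{prob}\label{prob:elim}
Given $A$, find a policy that maximizes the probability of elimination. More generally, make the random variable $N$ as small as possible.
\end{prob}

If a vaccine arrives at time $T$, what matters instead is the state of the epidemic on that date.

\begin{prob}\label{prob:deadline}
Given $A$, find a policy that minimizes $Z(T)$.
\end{prob}

If the date of the vaccine is distant and unknown, one may simply want to buy time. When $\bmax>1$, expected incidence eventually grows at a rate $r>0$ that does not depend on the policy. Reducing its amplitude by a factor $e^{rd}$ delays the resurgence by $d$ days.

\begin{prob}\label{prob:delay}
Given $A$, find a policy that minimizes $\lim_{t\to\infty}e^{-rt}\av{J(t)}$.
\end{prob}

One can equally fix an epidemiological target and maximize $A$, as is done in \cite{She20}. If $\beta^*$ always does at least as well as $\beta$, that problem reduces to choosing the single number $\tau$.

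\subsection{Footprint analogy}\label{sec:analogy}

Think of a chain of transmissions as a walker on the time axis whose strides are independent copies of $X$. A lockdown is a set $S$ covered with wet paint, and each step in the paint stops the walker with a fixed probability. We have enough paint for a total length $\tau$.

A walker who starts far away takes $\tau/m$ steps in $S$ on average (if never stopped), however the paint is laid. The chance of getting through is a convex function of the number of such steps. So we want this number to be {\em as nearly constant as possible}. If the strides are exponential, the number is Poisson and the shape of $S$ is irrelevant. If the strides all have the same length, an interval is best, because the number then takes at most two adjacent values. We will see that an interval is best for every stride law with increasing hazard.

The case of equal strides also shows the difficulty. Many scattered sets tie with the interval, and sliding two pieces of such a set together can make it worse. So we cannot expect to reach the optimum by merging lockdowns one at a time. We will instead compare each policy directly with $\beta^*$.

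\section{Results}

\subsection{Elimination and the number of future infections}

The reproduction number just before time $0$ is $j(0-)/i_0$. We will ask that it be no smaller than a lockdown can make it:
\begin{equation}\label{eq:feasible}
\bmin\,i_0\le j(0-).
\end{equation}
A constant history satisfies this whenever $\bmin\le1$.

\begin{thm}\label{thm:main}
Suppose that $f$ has increasing hazard, that $j$ is non-increasing, and that \eqref{eq:feasible} holds. Then for every policy $\beta$ and every $\theta\in(0,1)$,
\[
\E_{\beta}\bigl[\theta^N\bigr]\le\E_{\beta^*}\bigl[\theta^N\bigr],
\]
where $\theta^\infty=0$. In particular $\P_\beta(N<\infty)\le\P_{\beta^*}(N<\infty)$ and $\E_\beta N\ge\E_{\beta^*}N$.
\end{thm}

The statement about elimination is of interest when $\bmax>1$, and the statement about the mean when $\bmax<1$. By integrating over $\theta$ one also finds that $\beta^*$ minimizes the expectation of saturating costs such as $N/(N+n_0)$, for all $n_0>0$ at once.

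As an example, take $\bmin=0$, $\bmax>1$ and a constant history $j_0$. Let $\psi(v)=1-\E e^{-\nu v}$ and let $u$ be the positive solution of $u=\psi(\bmax u)$. Then every policy that gives up $\tau$ days of activity satisfies
\[
\P_\beta(N<\infty)\le\exp\Bigl(-j_0\int_\tau^\infty\psi\bigl(\bmax u\Fb(a)\bigr)\,da\Bigr),
\]
since the right side is the elimination probability under $\beta^*$.

\subsection{Deadlines and delays}

For Problem~\ref{prob:deadline} we consider a society that has reached low prevalence through a long lockdown and must decide when to reopen.

\begin{thm}\label{thm:deadline}
Suppose that $f$ has increasing hazard and that $0<\bmin<1\le\bmax$. Let $j(t)=j_0e^{rt}$, where $r<0$ satisfies $\bmin\int_0^\infty f(a)e^{-ra}da=1$. Then for every policy $\beta$, the prevalence $Z(T)$ under $\beta$ is at least its value under $\beta^*$.
\end{thm}

So this society can do no better than to stay closed and then reopen fully, everywhere on the same day. A gradual or staggered reopening that meets the same prevalence target never allows more activity.

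For Problem~\ref{prob:delay} we can allow rising incidence, provided it has never risen faster than the unrestricted growth rate.

\begin{thm}\label{thm:delay}
Suppose that $f$ is log-concave and $\bmax>1$, and let $r>0$ satisfy $\bmax\int_0^\infty f(a)e^{-ra}da=1$. Suppose that $e^{-rt}j(t)$ is non-increasing and that \eqref{eq:feasible} holds. Then for every policy $\beta$, the limit $\lim_{t\to\infty}e^{-rt}\av{J(t)}$ exists and is at least its value under $\beta^*$.
\end{thm}

\subsection{The rearrangement principle}

Here is the statement promised in Section~\ref{sec:analogy}.

\begin{thm}\label{thm:convex}
Let $\Pi$ be a stationary renewal process whose gap density $f$ has increasing hazard, and let $\Pi(S)$ denote its number of points in $S$. For every bounded Borel set $S\subset\mathbb R$ of measure $\tau$ and every convex function $\phi$,
\[
\E\,\phi\bigl(\Pi([0,\tau])\bigr)\le\E\,\phi\bigl(\Pi(S)\bigr).
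\]
\end{thm}

Thus intervals minimize the variance of the count and maximize the probability of containing a point.

All four theorems come from Lemma~\ref{lem:key}. We collect the values of the infection pressure over all restricted times and places, and sort them in decreasing order along a single interval. The lemma says that the sorted function satisfies, as an integrated inequality, the renewal equation of one uninterrupted lockdown. Comparing a rearranged solution with the solution of a rearranged problem is a strategy that goes back to Talenti's work on elliptic equations \cite{Tal76}. The role of the isoperimetric inequality is played here by a bound on infection pressure in terms of prevalence. The proofs are in Appendix~\ref{app:proofs}.

The first two hypotheses of Theorem~\ref{thm:main} cannot simply be omitted. The following is proved in Appendix~\ref{app:examples}.

\begin{prop}\label{prop:sharp}
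Take one region, $\bmin=0$ and any law for $\nu$. Suppose that either
\begin{enumerate}
\item[(a)] $j=1$ and $\Fb(a+b)>\Fb(a)\Fb(b)$ for some $a,b>0$, as happens for every lognormal law; or
\item[(b)] $f(a)=ae^{-a}$ and $j(t)=e^{rt}$ with $r>0$.
\end{enumerate}
Then for some $T$ and all $\bmax>1$ close enough to $1$, there is a policy $\beta$ with a strictly larger probability of elimination than $\beta^*$.
\end{prop}

\section{Discussion}

Several things are left out of these models. Policies are fixed in advance and do not react to observed cases. There are no imported infections, no switching costs, and no upper or lower bounds on prevalence along the way. People differ in their total infectiousness but share one time profile, and the locations of their transmissions are drawn independently. So even for the SEIR generation time, our branching process agrees with the Markov SEIR process only in expectation. Our regions have a common history and are coupled by travel, whereas the subpopulations of \cite{She20} are coupled by contacts that policy cannot change. We make no claim about that coupling.

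We have also not solved Problem~\ref{prob:deadline} for a constant history. We expect that $\beta^*$ is still optimal there when $\bmin\le1\le\bmax$, but the proof of Theorem~\ref{thm:deadline} needs the history to be that of a full lockdown.

Within its hypotheses, Theorem~\ref{thm:main} separates two decisions. Choosing {\em how much} activity to give up requires estimates of the generation time, of superspreading and of travel. Choosing {\em when and where} to give it up requires none of them.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{A rearrangement inequality for renewal equations}

Let $U_a=e^{aG}$ be a Markov semigroup on $V$ with $\pi G=0$. It will be either $P_a$ or $P_a^\dagger$. Write
\[
KJ(t)=\int_0^\infty f(a)U_aJ(t-a)\,da,\qquad b_j(t)=\int_t^\infty f(a)j(t-a)\,da .
\]
If $J=j$ on the negative axis, then $KJ=b_j+K_0J$ for $t\ge0$, where $K_0$ is the same integral taken over $0\le a\le t$. For scalar functions on $[0,\infty)$ we write $f*\phi(s)=\int_0^sf(a)\phi(s-a)\,da$. We use three standard facts.

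{\em Comparison.} Let $b$ and $\omega\ge0$ be bounded on a bounded time interval. Then $I=b+K_0(\omega I)$ has a unique bounded solution, given by the Neumann series. It lies above every bounded subsolution and below every bounded supersolution. Indeed, $I\mapsto K_0(\omega I)$ is positive, and it is a strict contraction in the norm $\sup_{t,x}e^{-Ct}|I_x(t)|$ when $C$ is large.

{\em Aging.} If $f$ has increasing hazard, the law of $X-t$ given $X>t$ decreases stochastically in $t$. Since $b_j(t)=\Fb(t)\,\E[j(t-X)\mid X>t]$, this gives
\begin{equation}\label{eq:aging}
b_j\le i_0\Fb\ \text{ if $j$ is non-increasing},\qquad b_j\ge i_0\Fb\ \text{ if $j$ is non-decreasing}.
\end{equation}

{\em Rearrangement} (see \cite[Chapter 2]{BS88}). Given a measurable $h:[0,\infty)\times V\to[0,1]$, let $\mu$ be the measure $\pi_xh_x(t)\,dt$. The decreasing rearrangement of $\phi\ge0$ is $\phi^\#(s)=\inf\{c\ge0:\mu(\phi>c)\le s\}$. As $\mu$ has no atoms,
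\begin{equation}\label{eq:sup}
\int_0^s\phi^\#=\sup\Bigl\{\int_B\phi\,d\mu:\ \mu(B)\le s\Bigr\}.
\end{equation}
We also need Hardy's lemma in the following form. Suppose that $\phi_1,\phi_2\ge0$ have the same finite integral over $[0,\infty)$, and that $\int_0^s\phi_1\le\int_0^s\phi_2$ for all $s$. Then $\int\lambda\phi_1\ge\int\lambda\phi_2$ for every non-decreasing $\lambda\ge0$. This is clear for $\lambda=1_{(s,\infty)}$ and follows in general by superposition.

\begin{lem}\label{lem:key}
Suppose that $f$ has increasing hazard and $j$ is non-increasing. Let $g$ be a measurable function on $[0,\infty)\times V$ with $0\le g\le j(0-)$. Let $J$ and $I=KJ$ be the locally bounded solution of
\begin{equation}\label{eq:system}
J=j\quad(t<0),\qquad J=hg+(1-h)I\quad(t\ge0).
\end{equation}
Then for every $s\ge0$,
\begin{equation}\label{eq:key}
\int_0^sI^\#\le\int_0^s\bigl(b_j+f*g^\#\bigr).
\end{equation}
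\end{lem}

\begin{proof}
{\em Step 1: reduction to indicators.} For $\ell>0$, let $(J_\ell,I_\ell)$ solve \eqref{eq:system} with $j$ and $g$ replaced by $1_{\{j>\ell\}}$ and $g_\ell=1_{\{g>\ell\}}$. By comparison, $J_\ell$ and $I_\ell$ take values in $[0,1]$. By the Neumann series, $I=\int_0^\infty I_\ell\,d\ell$.

The function equal to $j$ on $(-\infty,0)$ and to $g^\#$ on $[0,\infty)$ is non-increasing. So it exceeds $\ell$ on a left half-line with some endpoint $\alpha_\ell\in[-\infty,\infty]$, and
\[
b_j(t)+f*g^\#(t)=\int_0^\infty\Fb(t-\alpha_\ell)\,d\ell .
\]
By \eqref{eq:sup}, it is enough to prove for each $\ell$ that
\begin{equation}\label{eq:level}
\int_BI_\ell\,d\mu\le\int_0^s\Fb(t-\alpha_\ell)\,dt\qquad\text{whenever }\mu(B)\le s.
\end{equation}
Fix $\ell$ and drop it from the notation. There are two cases.
\begin{enumerate}
\item[(I)] If $\ell<j(0-)$, then $J=1$ on the negative axis and $\alpha=\int g\,d\mu\ge0$.
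\item[(II)] If $\ell\ge j(0-)$, then $g=0$, $\alpha\le0$, and $J=1_{(-\infty,\alpha)}$ a.e.\ on the negative axis.
\end{enumerate}
Inequality \eqref{eq:level} is trivial if $\alpha=\pm\infty$, so assume that $\alpha$ is finite.

{\em Step 2: pressure is bounded in terms of prevalence.} Let $\zeta(b)=\int_b^\infty\Fb$, and let $a_*\le\infty$ be the right endpoint of the support of $f$. Then $\zeta$ is a decreasing homeomorphism from $[0,a_*]$ to $[0,m]$. So the formula $\iota(\zeta(b))=\Fb(b)$ defines a continuous non-decreasing function $\iota:[0,m]\to[0,1]$. Put
\[
Y(t)=\int_0^\infty\Fb(a)U_aJ(t-a)\,da\in[0,m]^V .
\]
We claim that
\begin{equation}\label{eq:bathtub}
I_x(t)\le\iota\bigl(Y_x(t)\bigr).
\end{equation}
This is the Neyman--Pearson argument. Let $w(a)=(U_aJ(t-a))_x\in[0,1]$ and choose $b\in[0,a_*]$ with $\int\Fb w=\zeta(b)$. The claim is trivial if $b=0$ or $b=a_*$. Otherwise, with $\eta=f/\Fb$,
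\[
I_x(t)-\Fb(b)=\int_0^{a_*}\bigl(\eta(a)-\eta(b)\bigr)\Fb(a)\bigl(w(a)-1_{\{a>b\}}\bigr)\,da .
\]
The integrand is non-positive because $\eta$ is non-decreasing. This proves \eqref{eq:bathtub}.

{\em Step 3: a convex potential.} Fix $c\in(0,1]$ and define
\[
H(y)=\int_0^y\Bigl(1-\frac{c}{\iota(v)}\Bigr)_+dv\qquad(0\le y\le m).
\]
Then $H$ is non-negative, convex and $C^1$, with $0\le H'\le1-c$. A change of variables gives $H(\zeta(b))=\int_b^\infty(\Fb-c)_+$. By \eqref{eq:bathtub}, we have $H'(Y_x)I_x\ge(I_x-c)_+$.

The kernel $\Fb(a)U_a$ has the integrable derivative $-f(a)U_a+G\,\Fb(a)U_a$. Hence $Y$ is Lipschitz, and for a.e.\ $t>0$,
\[
\dot Y=J-I+GY=h(g-I)+GY .
\]
Travel can only decrease the potential. Indeed, by convexity and $\pi G=0$,
\[
\av{H'(Y)\,GY}=\sum_{x\ne y}\pi_xG_{xy}H'(Y_x)(Y_y-Y_x)\le\sum_{x\ne y}\pi_xG_{xy}\bigl(H(Y_y)-H(Y_x)\bigr)=0 .
\]
Therefore
\[
\frac{d}{dt}\av{H(Y)}\le(1-c)\av{hg}-\av{h(I-c)_+}.
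\]
Integrating and using $H\ge0$, we get
\begin{equation}\label{eq:excess}
\int(I-c)_+\,d\mu\le\av{H(Y(0))}+(1-c)\int g\,d\mu=\int_0^\infty\bigl(\Fb(t-\alpha)-c\bigr)_+dt .
\end{equation}
For the last equality, note that in case (I) we have $Y(0)=\zeta(0)$ and $\int g\,d\mu=\alpha$, while in case (II) we have $Y(0)=\zeta(-\alpha)$ and $g=0$. By monotone convergence, the inequality between the outer terms of \eqref{eq:excess} also holds for $c=0$.

Finally take $c=\Fb(s-\alpha)$. If $\mu(B)\le s$, then
\[
\int_BI\,d\mu\le cs+\int(I-c)_+\,d\mu\le\int_0^s\Fb(t-\alpha)\,dt,
\]
which is \eqref{eq:level}.
\end{proof}

\subsection{The stochastic model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\em Step 1: the backward equation.} Fix $\theta\in(0,1)$. The function $\psi(v)=1-\E e^{-\nu v}$ is concave and $C^1$ on $[0,\infty)$, with $\psi(0)=0$ and $0\le\psi'\le1$. For $t\ge0$, let $u_x(t)=1-\E\theta^D$, where $D$ counts a person infected at $(t,x)$ together with all of that person's descendants. For $t\in\mathbb R$ put
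\[
v(t)=\int_{\max(t,0)}^\infty f(s-t)P_{s-t}\bigl(\beta(s)u(s)\bigr)\,ds .
\]
The formula for the generating functional of a Poisson process gives
\begin{equation}\label{eq:pgf}
u(t)=1-\theta+\theta\psi(v(t))\quad(t\ge0),\qquad
-\log\E_\beta\theta^N=\int_{-\infty}^0j(t)\av{\psi(v(t))}\,dt .
\end{equation}
For $t\ge T$, the family is a Galton--Watson tree with mixed Poisson$(\nu\bmax)$ offspring. So $u_x(t)$ equals a constant $u_\infty>0$, which satisfies $u_\infty=1-\theta+\theta\psi(\bmax u_\infty)$. Any other family can be obtained by pruning such a tree, so $u\le u_\infty$ everywhere.

Set
\[
z=\frac{\bmin}{\bmax},\qquad p=\frac{1-\theta}{u_\infty},\qquad
\Phi(y)=\frac{\theta\,\psi(\bmax u_\infty y)}{u_\infty}.
\]
Then $\Phi$ is concave, $\Phi(0)=0$, $0\le\Phi'\le\bmax$ and $p+\Phi(1)=1$. In particular,
\begin{equation}\label{eq:chord}
y\le p+\Phi(y)\le1\qquad(0\le y\le1).
\end{equation}

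Now reverse time, and take $U_a=P_a$. Define $h$ on $[0,T]\times V$ by $\beta(T-t)/\bmax=1-h(t)+zh(t)$, so that $\int_0^T\av h=\tau$. Let $\hat J(t)=\beta(T-t)u(T-t)/(\bmax u_\infty)$ for $t\le T$, and let $\hat J(t)=0$ for $t>T$. Then $0\le\hat J\le1$ and $K\hat J(t)=v(T-t)/(\bmax u_\infty)$. So \eqref{eq:pgf} becomes
\begin{equation}\label{eq:reversed}
\hat J=1\quad(t<0),\qquad\hat J=(1-h+zh)\bigl(p+\Phi(K\hat J)\bigr)\quad(0\le t\le T),
\end{equation}
and
\[
-\log\E_\beta\theta^N=\frac{u_\infty}{\theta}\,\mathcal C(\hat J),\qquad\text{where}\quad
\mathcal C(J):=\int_0^\infty j(-a)\av{\Phi(KJ(T+a))}\,da .
\]
The cost $\mathcal C(\hat J)$ is finite, since $K\hat J(T+a)\le\Fb(a)$.

For the policy $\beta^*$, nothing depends on the region, and $\hat J=1$ before time $T-\tau$. The function $y(s)=K\hat J(T-\tau+s)$, $s\ge0$, then takes values in $[0,1]$ and satisfies
\begin{equation}\label{eq:star}
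y=b+z\,f*\bigl(\Phi(y)1_{[0,\tau]}\bigr),\qquad\text{where}\quad b:=\Fb+zp\,f*1_{[0,\tau]} .
\end{equation}
The cost of $\beta^*$ is $\mathcal C^*=\int_\tau^\infty j(\tau-s)\Phi(y(s))\,ds$. Returning to the policy $\beta$, we must show that $\mathcal C(\hat J)\ge\mathcal C^*$.

{\em Step 2: rearrangement.} Consider the map that replaces $J$ on $[0,T]$ by
\[
zh\bigl(p+\Phi(KJ)\bigr)+(1-h)KJ
\]
and leaves it unchanged elsewhere. This map preserves order. By \eqref{eq:chord} and \eqref{eq:reversed}, it does not increase $\hat J$. So its iterates, started at $\hat J$, decrease to a fixed point $J$ with $0\le J\le\hat J$. Since $\mathcal C(J)\le\mathcal C(\hat J)$, it is enough to prove that $\mathcal C(J)\ge\mathcal C^*$.

Let $I=KJ$. Put $g=z(p+\Phi(I))$ on $[0,T]$, and put $g=0$ and $h=1$ on $(T,\infty)$. Then $0\le g\le1$, and $J$ solves \eqref{eq:system} with the constant history $1$. Write
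\[
\xi=I^\#,\qquad q=\bigl(\Phi(I)1_{[0,T]}\bigr)^\#,\qquad\text{so that}\qquad g^\#=z(p+q)1_{[0,\tau)} .
\]
Lemma~\ref{lem:key} gives $\int_0^s\xi\le\int_0^s(b+zf*q)$ for all $s$. At $s=\infty$ both sides equal $m+\int g\,d\mu$. For the left side this follows from \eqref{eq:Z} applied to the present $J$, for which $Z(0)=m$, $Z(\infty)=0$ and $\dot Z=\av{h(g-I)}$. By Hardy's lemma, every non-decreasing $\lambda\ge0$ satisfies
\begin{equation}\label{eq:hardy1}
\int_0^\infty\lambda\xi\ \ge\ \int_0^\infty\lambda b+z\int_0^\tau\Lambda q,\qquad\text{where}\quad\Lambda(s):=\int_0^\infty f(a)\lambda(s+a)\,da .
\end{equation}

{\em Step 3: the choice of $\lambda$.} We claim that there is a non-decreasing $W\ge0$ on $[0,\infty)$ such that, with $\lambda=W\Phi'(\xi)$,
\begin{equation}\label{eq:W}
W(s)=z\Lambda(s)\quad(s\le\tau),\qquad W(s)=j(\tau-s)\quad(s>\tau).
\end{equation}
Start with $W_0=0$ on $[0,\tau]$ and $W_0(s)=j(\tau-s)$ for $s>\tau$, and iterate \eqref{eq:W}. The factor $\Phi'(\xi)$ is non-negative and non-decreasing, because $\Phi$ is concave and $\xi$ is non-increasing. So if $W_n$ is non-decreasing, then so are $\lambda_n$ and $\Lambda_n$. Moreover, by \eqref{eq:feasible},
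\[
z\Lambda_n(\tau)\le z\bmax\int_0^\infty f(a)j(-a)\,da=\bmin i_0\le j(0-).
\]
Hence $W_{n+1}$ is non-decreasing too. The iterates increase with $n$ and are bounded by $j(0-)$ on $[0,\tau]$. Their limit is the required $W$, and the corresponding $\lambda$ is non-decreasing.

{\em Step 4: comparison of costs.} Let $\phi_1(s)=q(s)$ for $s<\tau$, and let $\phi_1(s)=\av{\Phi(I(T+s-\tau))}$ for $s>\tau$. Let $\phi_2=\Phi(\xi)=(\Phi(I))^\#$. Both functions have the finite integral $\int\Phi(I)\,d\mu$, and \eqref{eq:sup} shows that $\int_0^s\phi_1\le\int_0^s\phi_2$. Hardy's lemma with the weight $W$ gives
\begin{equation}\label{eq:hardy2}
\int_0^\tau Wq+\mathcal C(J)\ \ge\ \int_0^\infty W\Phi(\xi).
\end{equation}
The left side is finite, and $\lambda\xi\le W\Phi(\xi)$ by concavity. So all the integrals in \eqref{eq:hardy1} and \eqref{eq:hardy2} are finite. Since $z\Lambda=W$ on $[0,\tau]$, the two inequalities combine to give
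\[
\mathcal C(J)\ \ge\ \int_0^\infty W\bigl(\Phi(\xi)-\Phi'(\xi)\xi\bigr)+\int_0^\infty\lambda b .
\]
On the other hand, integrating \eqref{eq:star} against $\lambda$ gives
\[
\int_0^\infty\lambda y=\int_0^\infty\lambda b+\int_0^\tau W\Phi(y)<\infty .
\]
By concavity, $\Phi(\xi)-\Phi'(\xi)\xi\ge\Phi(y)-\Phi'(\xi)y$. Therefore
\[
\mathcal C(J)\ \ge\ \int_0^\infty W\Phi(y)-\int_0^\infty\lambda y+\int_0^\infty\lambda b=\int_\tau^\infty W\Phi(y)=\mathcal C^* .
\]
This proves the inequality between generating functions. The other two statements follow on letting $\theta\uparrow1$, since $\E\theta^N\to\P(N<\infty)$ and $(1-\E\theta^N)/(1-\theta)\to\E N$.
\end{proof}

\subsection{The deterministic model}

\begin{lem}\label{lem:linear}
Suppose that $f$ has increasing hazard and that one of the following holds:
\begin{enumerate}
\item[(i)] $0\le z\le1$, $j$ is non-increasing, and $zi_0\le j(0-)$;
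\item[(ii)] $z\ge1$, $j$ is non-decreasing, and $zi_0\ge j(0-)$.
\end{enumerate}
Let $J=j$ for $t<0$ and $J=(1-h+zh)KJ$ on $[0,T]$, and define $Z$ by \eqref{eq:Z}. Then among all $h:[0,T]\times V\to[0,1]$ with $\int_0^T\av h=\sigma$, the choice $h=1_{[0,\sigma]}$ minimizes $Z(T)$.
\end{lem}

\begin{proof}
Put $h=0$ after time $T$, and let $I=KJ$. By \eqref{eq:Z},
\begin{equation}\label{eq:balance}
Z(T)=Z(0)+(z-1)\int I\,d\mu .
\end{equation}
Let $I^*$ correspond to $h=1_{[0,\sigma]}$. It does not depend on the region, and $M^*(s)=\int_0^sI^*$ satisfies $M^*=B+zf*M^*$ on $[0,\sigma]$, where $B(s)=\int_0^sb_j$.

In case (i), \eqref{eq:aging} shows that the constant $i_0$ is a supersolution of $I=b_j+K_0((1-h+zh)I)$. Hence $I\le i_0$, and Lemma~\ref{lem:key} applies with $g=zI\le j(0-)$. It shows that $M(s)=\int_0^sI^\#$ satisfies $M\le B+zf*M$. By comparison, $\int I\,d\mu=M(\sigma)\le M^*(\sigma)$, and the conclusion follows from \eqref{eq:balance}.

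In case (ii), the constant $i_0$ is a subsolution, so $zI\ge zi_0\ge j(0-)$. Choose a constant $C$ that bounds $zI$ on $[0,T]$; it also bounds $j$. Then $C-J$ solves \eqref{eq:system} with the non-increasing history $C-j$ and with $g=(C-zI)1_{[0,T]}$, which takes values in $[0,C-j(0-)]$. Define $\xi$ on $[0,\sigma)$ by $(C-I)^\#=C-\xi$, so that $g^\#=C-z\xi$ there. Since $b_{C-j}=C\Fb-b_j$, Lemma~\ref{lem:key} gives
\[
\int_0^s(C-\xi)\le\int_0^s\bigl(C-b_j-zf*\xi\bigr)\qquad(0\le s\le\sigma).
\]
Thus $M(s)=\int_0^s\xi$ satisfies $M\ge B+zf*M$. By comparison, $\int I\,d\mu=M(\sigma)\ge M^*(\sigma)$, and again \eqref{eq:balance} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deadline}]
Define $L=1$ for $t>T$ and $L(t)=\beta(t)\int_0^\infty f(a)P_aL(t+a)\,da$ for $0\le t\le T$. For any history,
\begin{equation}\label{eq:dual}
Z(T)=\int_{-\infty}^0j(s)\int_0^\infty f(t-s)\av{L(t)}\,dt\,ds .
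\end{equation}
To see this, let $x(\cdot)$ be the stationary Markov chain with generator $Q$. Expanding $J$ and $L$ in Neumann series shows that both sides equal
\[
\sum_{n\ge0}\ \int_{t_0<0<t_1<\dots<t_n<T}j(t_0)\,\Fb(T-t_n)\ \E\prod_{k=1}^nf(t_k-t_{k-1})\beta_{x(t_k)}(t_k)\ dt_0\cdots dt_n .
\]

Let $f_r(a)=\bmin e^{-ra}f(a)$. This is a probability density, and we write $\Fb_r$ for its tail. It has increasing hazard, because
\[
\frac{f_r(a)}{\Fb_r(a)}=\frac{f(a)}{\Fb(a)}\cdot\frac1{\E[e^{-r(X-a)}\mid X>a]}
\]
and, as $r<0$, the conditional expectation is non-increasing in $a$.

Put $\tilde J(t)=e^{-rt}L(T-t)$ for $t\le T$. Then $\tilde J(t)=e^{-rt}$ for $t<0$, and
\[
\tilde J(t)=\frac{\beta(T-t)}{\bmin}\int_0^\infty f_r(a)P_a\tilde J(t-a)\,da\qquad(0\le t\le T).
\]
With $j(s)=j_0e^{rs}$, formula \eqref{eq:dual} becomes
\[
Z(T)=\frac{j_0e^{rT}}{\bmin}\int_0^\infty\Fb_r(a)\av{\tilde J(T-a)}\,da .
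\]
Apply Lemma~\ref{lem:linear}(ii) to $\tilde J$, with the density $f_r$ and
\[
z=\frac{\bmax}{\bmin},\qquad h(t)=\frac{\beta(T-t)-\bmin}{\bmax-\bmin},\qquad\sigma=T-\tau .
\]
The history $e^{-rt}$ is increasing, and $z\int f_r(a)e^{ra}da=\bmax\ge1$, so the hypotheses hold. The minimizer $h=1_{[0,T-\tau]}$ is the policy $\beta^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
Now let $f_r(a)=\bmax e^{-ra}f(a)$, with tail $\Fb_r$ and mean $m_r$. This density is log-concave, so it has increasing hazard. By \eqref{eq:renewal}, the function $\tilde J(t)=e^{-rt}J(t)$ satisfies the equation of Lemma~\ref{lem:linear} with the density $f_r$, with $U_a=P_a^\dagger$, and with
\[
z=\frac{\bmin}{\bmax},\qquad h=\frac{\bmax-\beta}{\bmax-\bmin},\qquad\sigma=\tau .
\]
Its history is non-increasing, and its value of $i_0$ is $\tilde\imath_0=\bmax i_0$. So \eqref{eq:feasible} puts us in case (i). Hence $\beta^*$ minimizes $\tilde Z(T)=\int_0^\infty\Fb_r(a)\av{\tilde J(T-a)}\,da$.

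It remains to identify the limit. The function $R(t)=\av{\tilde J(T+t)}$ solves $R=\phi+f_r*R$, where $\phi(t)=\int_0^\infty f_r(t+a)\av{\tilde J(T-a)}\,da$. The proof of Lemma~\ref{lem:linear} gives $\tilde J\le\tilde\imath_0$ on $[0,T]$. Together with \eqref{eq:aging}, this gives $0\le\phi\le\tilde\imath_0\Fb_r$. For a gap law with a density, the key renewal theorem states that $R(t)\to m_r^{-1}\int_0^\infty\phi$ whenever $\phi$ is bounded, integrable and tends to zero \cite[Section VI.1]{Asm03}. Since $\int_0^\infty\phi=\tilde Z(T)$, the theorem follows.
\end{proof}

\subsection{Renewal processes}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By stationarity we may assume that $S\subset[0,\infty)$. Take one region and $h=1_S$. Let $\Sigma_n$ be the partial sums of independent copies of $X$. For $k\ge0$, let $I_k(t)$ be the probability that fewer than $k$ of the points $t-\Sigma_1,t-\Sigma_2,\dots$ lie in $S$.

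The number of points of $\Pi$ in $S$ that have fewer than $k$ predecessors in $S$ is $\min(\Pi(S),k)$. So Campbell's formula gives
\[
\E\min(\Pi(S),k)=\frac1m\int_SI_k(t)\,dt .
\]
For $k\ge1$, conditioning on $\Sigma_1$ shows that $I_k=KJ_k$, where $J_k$ equals $1$ on the negative axis, $I_{k-1}$ on $S$, and $I_k$ elsewhere. By Lemma~\ref{lem:key}, the functions $M_k(s)=\int_0^sI_k^\#$ satisfy
\[
M_0=0,\qquad M_k(s)\le\E\min(s,X)+f*M_{k-1}(s).
\]
The functions $\E\min(s,\Sigma_k)$ satisfy the same recursion with equality. By induction,
\[
\int_SI_k=M_k(\tau)\le\E\min(\tau,\Sigma_k).
\]
Equality holds for $S=[0,\tau]$, since then $I_k(t)=\P(\Sigma_k>t)$ on $S$. As $\E\Pi(S)=\tau/m$ for every $S$, the interval minimizes $\E(\Pi(S)-k)_+$ for each $k$. Every convex function on the non-negative integers is an affine function plus a non-negative combination of the functions $(n-k)_+$, so the proof is complete.
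\end{proof}

\section{Heavy tails and rising incidence}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Fix $S\subset[0,T]$, and let $\beta=0$ on $S$ and $\beta=\bmax>1$ elsewhere. Step~1 of the proof of Theorem~\ref{thm:main} uses none of the three hypotheses of that theorem. It remains valid with $\theta=1$ and $p=0$ if we read $\theta^D$ as $1_{\{D<\infty\}}$, because the survival probability $u_\infty$ is positive. Thus $-\log\P_\beta(N<\infty)=u_\infty\mathcal C(\hat J)$.

We have $y\le\Phi(y)\le\bmax y$ on $[0,1]$. By comparison, as $\bmax\downarrow1$ the cost $\mathcal C(\hat J)$ converges to its value for $\Phi(y)=y$. By \eqref{eq:dual} and \eqref{eq:Z}, that value is
\[
Z(T)=Z(0)-\int_SI(t)\,dt,
\]
computed in the deterministic model with $\beta=0$ on $S$ and $\beta=1$ elsewhere. So it is enough to find a set $S$, of some measure $\tau$, for which $\int_SI$ is strictly larger than it is for $[0,\tau]$.

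In case (a), let $\tau=a+b$ and $T=\tau+1$. The interval $[0,\tau]$ gives $\int_0^\tau\Fb$. Take instead $S=[0,\tau+\epsilon]\setminus(a,a+\epsilon)$. Then $I\ge\Fb$ everywhere, and for $t>a+\epsilon$,
\[
I(t)\ge\Fb(t)+\int_a^{a+\epsilon}f(t-s)\Fb(s)\,ds .
\]
Hence
\[
\int_SI-\int_0^\tau\Fb\ \ge\ \epsilon\bigl(\Fb(a+b)-\Fb(a)\Fb(b)\bigr)+o(\epsilon),
\]
which is positive for small $\epsilon$. For a lognormal law, $\Fb(2a)/\Fb(a)^2\to\infty$ as $a\to\infty$, so this case applies.

In case (b), let $T=2$. The model is SEIR with $\gamma=1$, namely $\dot I=E-I$ and $\dot E=\beta I-E$, and the history gives $E(0)=(1+r)I(0)$. While $\beta=1$ we have $\dot I=rI(0)e^{-2t}>0$. As $\tau\to0$, the set $[1,1+\tau]$ gives $\tau I(1)+o(\tau)$, and $[0,\tau]$ gives $\tau I(0)+o(\tau)$. Since $I(1)>I(0)$, a short lockdown is better postponed.
\end{proof}

\begin{thebibliography}{BGMS14}

\bibitem[Asm03]{Asm03} S.~Asmussen. {\em Applied Probability and Queues}. Springer, second edition, 2003.

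\bibitem[BGMS14]{BGMS14} F.~Ball, M.~Gonz\'alez, R.~Mart\'inez, and M.~Slavtchova-Bojkova. Stochastic monotonicity and continuity properties of functions defined on Crump--Mode--Jagers branching processes, with application to vaccination in epidemic modelling. {\em Bernoulli}, 20, 2014. arXiv:1410.6020.

\bibitem[BL22]{BL22} T.~Britton and L.~Leskel\"a. Optimal intervention strategies for minimizing total incidence during an epidemic. arXiv:2202.07780, 2022.

\bibitem[BP75]{BP75} R.~E. Barlow and F.~Proschan. {\em Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem[BS88]{BS88} C.~Bennett and R.~Sharpley. {\em Interpolation of Operators}. Academic Press, 1988.

\bibitem[FIL21]{FIL21} Y.~Feng, G.~Iyer, and L.~Li. Scheduling fixed length quarantines to minimize the total number of fatalities during an epidemic. {\em Journal of Mathematical Biology}, 82:69, 2021.

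\bibitem[Fra07]{Fra07} C.~Fraser. Estimating individual and household reproduction numbers in an emerging epidemic. {\em PLoS ONE}, 2:e758, 2007.

\bibitem[HBS20]{HBS20} J.~Hindes, S.~Bianco, and I.~B. Schwartz. Optimal periodic closure for minimizing risk in emerging disease outbreaks. arXiv:2007.16151, 2020.

\bibitem[K+20]{K20} O.~Karin et al. Cyclic exit strategies from lockdown to suppress COVID-19 and allow economic activity. medRxiv, 2020. doi:10.1101/2020.04.04.20053579.

\bibitem[KDM10]{KDM10} M.~Khasin, M.~I. Dykman, and B.~Meerson. Speeding up disease extinction with a limited amount of vaccine. arXiv:1001.0170, 2010.

\bibitem[LSKG05]{LSKG05} J.~O. Lloyd-Smith, S.~J. Schreiber, P.~E. Kopp, and W.~M. Getz. Superspreading and the effect of individual variation on disease emergence. {\em Nature}, 438:355--359, 2005.

\bibitem[P+21]{P21} M.~S. Pakkanen et al. Unifying incidence and prevalence under a time-varying general branching process. arXiv:2107.05579, 2021.

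\bibitem[S+20]{S20} S.~Sheffield et al. Strict physical distancing may be more efficient: a mathematical argument for making lockdowns count. medRxiv, 2020.

\bibitem[She20]{She20} S.~Sheffield. Best and worst policy control in low-prevalence SEIR. arXiv:2009.07792, 2020.

\bibitem[Tal76]{Tal76} G.~Talenti. Elliptic equations and rearrangements. {\em Annali della Scuola Normale Superiore di Pisa}, 3:697--718, 1976.

\end{thebibliography}

\end{document}
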